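# Naming a Differentially Co-expressed Gene: Pattern-by-Pattern Low-Degree and Statistical Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A comparison of two gene covariance matrices is usually meant to end in a list of genes. We ask how many sub-Gaussian samples are needed to name the first gene with familywise error control, when the differential matrix is an unknown signed relabelling of a given symmetric matrix $D$. No sparsity, rank or block structure is assumed. One polynomial-time rule, which does not know $D$, succeeds once the largest entry, the largest row norm or the spectral norm of $D$ exceeds its noise level by a logarithmic factor. For every $D$ of spectral norm at most $1/2$, we prove that polynomials of polylogarithmic degree cannot tell genes apart at sample sizes smaller by a polylogarithmic factor. We also determine the sample size without computational constraints, within a factor of order $\log p$ on either side in dimension $p$. It is an explicit function of the principal submatrices of $D$ and $D^2$. The lower bound in this last result assumes a zero diagonal and spectral norm at most $1/100$.

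**Keywords.** Covariance matrix, gene selection, high-dimensional data, low-degree polynomials, random permutations.

## 1. Introduction

A disease can change how genes vary together while barely changing their mean expression. Evidence of such a change becomes much more useful once it is attached to particular genes, because these can be studied further.

Zhu, Lei, Devlin and Roeder (2017) approached this problem with sLED, a test based on the sparse leading eigenvalue of the differential matrix. They aimed at signals that are too sparse for Frobenius-norm tests (Li and Chen, 2012) and too weak for maximal-entry tests (Cai, Liu and Xia, 2013). In schizophrenia data, the sparse eigenvector pointed to 25 primary genes whose co-expression with 88 secondary genes was reduced. Their theory concerns the global test. It leaves open which patterns of change allow any gene to be named, and for which patterns a computable method can improve on elementary ones.

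Answers are known for particular shapes, mostly in additive-noise or random-graph models. For constant blocks, Cai, Liang and Rakhlin (2017) studied localization, and Schramm and Wein (2022) and Sohn and Wein (2025) found low-degree limits for recovery. Chin et al. (2025) treated block models with many communities. For general unweighted subgraphs, Yu, Zadik and Zhang (2024) and Elimelech and Huleihel (2025) studied detection, and Lee et al. (2025) studied statistical recovery. Detection rates are also available for sparse spikes (Berthet and Rigollet, 2013), rectangles (Knight and Chhor, 2026) and classes of inhomogeneous templates (Oren-Loberman et al., 2026). These results do not give a gene selection threshold for a general weighted, signed matrix.

In this paper we give two such thresholds, up to logarithmic factors. The first is attained in polynomial time by examining entries, rows and the ordinary leading singular vector. A matching low-degree lower bound holds for every pattern of spectral norm at most $1/2$. Its proof rests on a bound for all Eulerian graph sums in terms of three matrix norms. The second threshold is attained by an exhaustive search tuned to the pattern. No rule can improve on it for zero-diagonal patterns of spectral norm at most $1/100$. Both upper bounds hold under the sub-Gaussian assumption of Zhu et al., which does not require any independence among genes.

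Section 2 describes the rules and states the results. Section 3 works out examples, and Section 4 discusses what remains open. The proofs are in the Supplement.

## 2. Methods

### 2.1. Background

We observe two populations in $\mathbb R^p$, $p\ge2$, with covariance matrices $\Sigma_1,\Sigma_2$. We assume:

- **(A1)** (Sampling) $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ are independent i.i.d. samples, and $n\ge3$.
- **(A2)** (Sub-Gaussian tail) $\mathbb Ee^{\langle u,X_1\rangle}$ and $\mathbb Ee^{\langle u,Y_1\rangle}$ are at most $e^{|u|^2}$ for all $u\in\mathbb R^p$.

Any known sub-Gaussian parameter reduces to (A2) by rescaling. The assumption implies zero means and $\Sigma_1,\Sigma_2\preceq2I$.

Let $\Delta=\Sigma_2-\Sigma_1$. Gene $j$ is *affected* if row $j$ of $\Delta$ is nonzero. Fix $\varepsilon\in(0,1/4)$. A rule that reports a set of genes is *valid* if, whenever (A1)–(A2) hold, it reports some unaffected gene with probability at most $\varepsilon$.

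A signed permutation matrix $g$ acts by $ge_i=s_ie_{\pi(i)}$, with $s_i=\pm1$. The populations have *pattern* $D$ if $\Delta=gDg^T$ for some such $g$. A rule *discovers* $D$ if it reports an affected gene with probability at least $1-\varepsilon$, for all populations that satisfy (A2) and have pattern $D$. The sLED objective treats all gene labels and signs alike, and for such methods uniformity over $g$ is no extra demand.

For symmetric $D\neq0$, the two thresholds are the reciprocals of

$$\Phi(D)=\max\left\{\max_{i,j}D_{ij}^2,\ \ \max_i\frac{|D_i|^2}{\sqrt p},\ \ \frac{\|D\|^2}{p}\right\},\tag{2.1}$$

$$\Psi(D)=\max_{\emptyset\ne A\subseteq[p]}\ \max\left\{\frac{\|D_{AA}\|_F^2}{|A|},\ \ \frac{\|(D^2)_{AA}\|_F}{\sqrt{p|A|}}\right\}.\tag{2.2}$$

Taking $|A|\in\{1,2,p\}$ shows that $\Phi\le\Psi$. Also $\|D\|_F^2/p\le\Psi(D)\le\|D\|^2$.

**Notation.** We write $|v|$ for the Euclidean norm and $M_i$ for row $i$ of $M$, viewed as a column vector. The spectral, Frobenius and Schatten norms are $\|M\|$, $\|M\|_F$ and $\|M\|_{S_r}$. The coordinate projection on $A$ is $P_A$, and $M_{AA}=P_AMP_A$. For a random element, $\|Z\|_{L^\ell}$ is the $L^\ell$ norm of its length. Positive constants $c,C$ depend at most on $\varepsilon$ and may change between lines. The constant $p_0$ is absolute.

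### 2.2. A gene selection rule

All our rules take the following form.

1. Split each sample into three parts of size $\lfloor n/3\rfloor$. Let $\hat\Delta_1,\hat\Delta_2,\hat\Delta_3$ be the corresponding differences of sample second-moment matrices.
2. Use $\hat\Delta_1$ and $\hat\Delta_2$ to propose at most $2p+1$ unit vectors.
3. Report gene $j$ if $|(\hat\Delta_3v)_j|>\tau$ for some proposed $v$, where $\tau=C(\sqrt{\log p/n}+\log p/n)$.

The *elementary rule* proposes the coordinate vectors, the normalized nonzero rows of $\hat\Delta_1$, and a leading singular vector of $\hat\Delta_1$. It runs in polynomial time and uses no knowledge of $D$.

### 2.3. Limits for efficient rules

**Theorem 1 (Power of the elementary rule).** *Under (A1)–(A2), the elementary rule is valid. It discovers every $D$ for which $n\ge C\log p/\Phi(D)$.*

For the converse, let $g$ be a uniform signed permutation. Given $g$, draw $X_l\sim N(0,I)$ and $Y_l\sim N(0,I+gDg^T)$. The event $\pi(i)=j$ says that gene $j$ plays the role of row $i$ of the pattern.

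**Theorem 2 (Low-degree lower bound).** *Let $D$ be any symmetric matrix with $\|D\|\le1/2$, and suppose $nt^{18}\Phi(D)\le c$. Then every polynomial $f$ of degree at most $t$ in the data satisfies*

$$\big(\mathbb E[f\mid\pi(i)=j]-\mathbb Ef\big)^2\le C\,nt^{18}\,\Phi(D)\operatorname{Var}(f)\qquad\text{for all }i,j.$$

**Remark 1.** Regard $f$ as a score for gene $j$, and suppose $nt^{18}\Phi(D)\to0$. The mean score then moves by a vanishing number of standard deviations, whichever role the gene plays. Suppose a fraction $\varrho$ of the genes is affected. Averaging over the nonzero rows shows that every degree-$t$ estimator of $1\{j\text{ is affected}\}$ has mean squared error at least $\varrho(1-\varrho)-o(\varrho^2)$. A constant estimator already attains $\varrho(1-\varrho)$.

**Remark 2.** Polynomials of polylogarithmic degree are a standard proxy for efficient algorithms (Schramm and Wein, 2022). At such degrees, Theorems 1 and 2 match up to logarithmic factors. Theorem 2 is unconditional for polynomials, but it is only evidence about other algorithms.

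The following result explains why three norms suffice. Let $\mathcal A$ be the set of real $p\times p$ matrices whose entries are at most 1 in absolute value, whose rows and columns have length at most $p^{1/4}$, and whose spectral norm is at most $\sqrt p$. Note that $D/\sqrt{\Phi(D)}\in\mathcal A$.

**Theorem 3 (Eulerian graph sums).** *Let $(V,E)$ be a connected multigraph with all degrees even, loops allowed. Orient each edge $e$ from $e^-$ to $e^+$, and attach to it a matrix $A^e\in\mathcal A$. For every root $o\in V$ and every $i\in[p]$,*

$$\Bigg|\sum_{\varphi:V\to[p],\ \varphi(o)=i}\ \prod_{e\in E}A^e_{\varphi(e^-)\varphi(e^+)}\Bigg|\le p^{(|V|-1)/2}.$$

Mingo and Speicher (2012) bound graph sums using spectral norms alone, which here would cost $\sqrt p$ per edge. Theorem 3 pays this factor only once per vertex.

### 2.4. Limits without computational constraints

**Theorem 4 (Statistical threshold).** *Assume (A1)–(A2).*

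*(i) For every $D$ there is a valid rule, depending on $D$, that discovers $D$ if $n\ge C\log p/\Psi(D)$.*

*(ii) Suppose $D$ has zero diagonal, $\|D\|\le1/100$, $p\ge p_0$ and $n\le c/(\Psi(D)\log p)$. For every valid rule there are populations with pattern $D$, satisfying (A2), under which its list is nonempty with probability at most $2\varepsilon$.*

The diagonal is zero whenever two population correlation matrices are compared.

The proof has two main ingredients. Part (i) searches over exponentially many quadratic forms of high rank. The Hanson–Wright inequality can fail under (A2), and the next result replaces it.

**Theorem 5 (Comparison with Gaussian samples).** *Let $\hat\Sigma$ be the second-moment matrix of $n$ i.i.d. vectors that satisfy (A2) and have covariance $\Sigma$. Let $\hat\Gamma$ be that of $n$ standard Gaussian vectors. For every seminorm $\mathcal N$ on symmetric matrices,*

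$$\mathbb E\,\mathcal N(\hat\Sigma-\Sigma)\le C\,\mathbb E\,\mathcal N(\hat\Gamma-I)+C\sqrt{\frac{\log p}{n}}\ \sup_{\|B\|\le1}\mathcal N(B).$$

Part (ii) is reduced to bipartite patterns. For these we bound the second moment of the likelihood ratio, with no condition on $p/n$.

**Theorem 6 (Bipartite patterns).** *Let $S,T\subset[p]$ be disjoint, with $|S\cup T|\le p/4$ and $p\ge p_0$. Let $B$ be symmetric, vanish outside $(S\times T)\cup(T\times S)$, and satisfy $\|B\|\le1/2$. If $x=n\Psi(B)\log p\le c$, then a uniform signed permutation $g$ satisfies*

$$\mathbb E\det(I-Bg^TBg)^{-n/2}\le1+Cx^2.$$

## 3. Examples

The patterns below have zero diagonal, and all their nonzero entries equal $\delta$. We take $\delta$ small enough that $\|D\|\le1/100$. The table evaluates (2.1) and (2.2) up to constants.

| Pattern | $\Phi/\delta^2$ | $\Psi/\delta^2$ |
|---|---|---|
| One $s\times s$ block | $\max\{1,\ s^2/p\}$ | $s$ |
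| Any number of disjoint $s\times s$ blocks | $\max\{1,\ s^2/p\}$ | $s$ |
| $a$ primary genes joined to $b\ge a$ secondary genes | $\max\{1,\ b/\sqrt p,\ ab/p\}$ | $\max\{a,\ b\sqrt{a/p}\}$ |

**One block.** Apart from its diagonal, this is the motivating example of Zhu et al. The elementary rule and exhaustive search differ by a factor $\min\{s,p/s\}$, up to logarithms. This agrees with the known picture for submatrix localization.

**Many blocks.** Take $s\asymp\sqrt p$ and let the blocks cover half of the genes. For Gaussian data, the Frobenius test detects a difference once $n\gg p/\|D\|_F^2\asymp1/(\sqrt p\,\delta^2)$. Low-degree gene scores need about $\sqrt p$ times as many samples. An efficient global test can therefore be decisive while these scores are still uninformative.

**Primary and secondary genes.** This shape idealizes the finding of Zhu et al. For $a=1$ and $b\asymp p$, the elementary rule needs $O(\log p/(\sqrt p\,\delta^2))$ samples, which is statistically optimal up to logarithms. The $R$-sparse eigenvalue is at most $\delta\sqrt R$. The power guarantee for exact sLED therefore requires $n\gtrsim\log p/\delta^2$ for every choice of $R$.

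## 4. Conclusion and discussion

For every pattern of spectral norm at most $1/2$, low-degree gene scores become informative no earlier than the elementary rule succeeds, up to logarithms. Under the conditions of Theorem 4(ii), the ratio $\Psi/\Phi$ measures the gain from unlimited computation combined with knowledge of the pattern.

Several questions remain. Our thresholds concern the first discovery. Later discoveries can use the genes already found, so a threshold for each gene would need further ideas. The lower bounds do not cover methods that exploit known signs. The rule in Theorem 4(i) depends on $D$, and we have not determined the cost of adaptation. The logarithmic factors and the exponent 18 have not been optimized.

---

# Supplemental Materials

## S1. Proofs for efficient rules

Write $E_k=\hat\Delta_k-\Delta$. Under (A2), the product of two unit linear forms in one observation has bounded sub-exponential norm. The singular value decomposition and the usual net argument (Vershynin, 2018, Chapter 4) then give, for every fixed matrix $M$,

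$$\|\langle M,E_k\rangle\|_{L^2}\le\frac{C\|M\|_{S_1}}{\sqrt n},\qquad \mathbb E\|ME_k\|_F^2\le\frac{Cp\|M\|_F^2}{n},\qquad \mathbb E\|E_k\|\le C\Big(\sqrt{\frac pn}+\frac pn\Big).\tag{S1.1}$$

Recall that $\|\Delta\|\le2$, so $\Phi\le\Psi\le4$.

**Proof of Theorem 1.** Condition on the proposals. By Bernstein's inequality and a union bound, with probability at least $1-\varepsilon/2$ we have $|(E_3v)_j|\le\tau$ for all $j$ and all proposed $v$. On this event no unaffected gene is reported, so every rule of Section 2.2 is valid. On the same event, gene $j$ is reported whenever $|(\Delta v)_j|>2\tau$.

It therefore suffices to show that, with probability at least $1-\varepsilon/2$, some proposal satisfies $\max_j|(\Delta v)_j|\ge c\sqrt\Phi$. We use (S1.1) and Markov's inequality, according to which term attains the maximum in (2.1).

(a) If it is the first term, a coordinate vector works.

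(b) Suppose $|\Delta_j|^2=\Phi\sqrt p$. With the required probability, row $j$ of $\hat\Delta_1$ has length at most $|\Delta_j|+C\sqrt{p/n}$, and its inner product with $\Delta_j$ is at least $|\Delta_j|^2-C|\Delta_j|/\sqrt n\ge|\Delta_j|^2/2$. Its direction $v$ then satisfies
$$(\Delta v)_j\ge c\min\{|\Delta_j|,\Phi\sqrt n\}\ge c\sqrt\Phi.$$

(c) Suppose $\|\Delta\|^2=p\Phi$. Then $p/n=\|\Delta\|^2/(n\Phi)$, so $\|E_1\|\le\|\Delta\|/4$ with the required probability. The leading singular vector $v$ has $|\Delta v|\ge\|\Delta\|/2$. Hence some coordinate of $\Delta v$ has magnitude at least $\sqrt\Phi/2$. ∎

**Proof of Theorem 2.** *Step 1: reduction to cumulants of $\Delta$.* We use Theorem 2.2 of Schramm and Wein (2022). Suppose one observes $W+\zeta$, where $\zeta$ is standard Gaussian and independent of $(h,W)$, and all moments are finite. Then every polynomial $f$ of degree at most $t$ satisfies
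$$(\mathbb E fh)^2\le\mathbb Ef^2\sum_{|\alpha|\le t}\frac{\kappa_\alpha^2}{\alpha!}.$$
Here $\kappa_\alpha$ is the joint cumulant of $h$ and the coordinates of $W$, taken with multiplicities $\alpha$.

Take $h=pg_{ji}^2-1$. Then $\mathbb Eh=0$ and $\mathbb Efh=\mathbb E[f\mid\pi(i)=j]-\mathbb Ef$, and we may assume $\mathbb Ef=0$. Write $\sqrt2Y_l=W_l+\zeta_l$, where $W_l\sim N(0,I+2\Delta)$ given $g$. The first sample has a similar representation. It is independent of everything else, so it contributes no cumulants. For small $\xi=(\xi_1,\dots,\xi_n)$,

$$\sum_\alpha\frac{\kappa_\alpha\xi^\alpha}{\alpha!}=\partial_y\log\mathbb E\exp\Big(yh+\sum_l\xi_l^T\Delta\xi_l\Big)\Big|_{y=0}=\sum_{\ell\ge1}\frac1{\ell!}\Big\langle K_\ell,\Big(\sum_l\xi_l\xi_l^T\Big)^{\otimes\ell}\Big\rangle,$$

where $K_\ell(u_1,\dots,u_{2\ell})=\kappa(h,\Delta_{u_1u_2},\dots,\Delta_{u_{2\ell-1}u_{2\ell}})$.

If the degree-$m$ part of this series is $\langle T,\xi^{\otimes m}\rangle$, then
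$$\sum_{|\alpha|=m}\kappa_\alpha^2/\alpha!=m!\,\|\operatorname{Sym}T\|_F^2\le m!\,\|T\|_F^2.$$
For $m=2\ell$ we can take $T=I_n^{\otimes\ell}\otimes K_\ell/\ell!$. Therefore

$$\sum_{|\alpha|\le t}\frac{\kappa_\alpha^2}{\alpha!}\le\sum_{1\le\ell\le t/2}(4n)^\ell\|K_\ell\|_F^2.\tag{S1.2}$$

*Step 2: expansion in graphs.* Put $u_0=j$, $a_0=i$ and $r=\ell+1$. Since $\Delta=gDg^T$, multilinearity gives

$$K_\ell(u)=p\sum_{a_1,\dots,a_{2\ell}}\kappa\big(g_{ji}^2,\ g_{u_1a_1}g_{u_2a_2},\ \dots,\ g_{u_{2\ell-1}a_{2\ell-1}}g_{u_{2\ell}a_{2\ell}}\big)\prod_{m=1}^\ell D_{a_{2m-1}a_{2m}}.$$

Let $\omega$ and $\rho$ be the partitions of $\{0,\dots,2\ell\}$ that record the equalities among the $u$'s and among the $a$'s. The cumulant in the sum depends only on $(\omega,\rho)$.

To a partition $\rho$, associate the multigraph whose vertices are its blocks, with an edge between the blocks of $2m-1$ and $2m$ for each $m$. Let $d(\rho)$ be its number of components. Negating a column of $g$ preserves its law. Hence the cumulant vanishes unless all degrees in this graph are even.

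For such $\rho$, apply Theorem 3 to each component, and sum over a root label in each component that does not contain $0$. The sum of $\prod_mD_{a_{2m-1}a_{2m}}$ over labellings that are constant on the blocks of $\rho$ is then at most
$$\Phi^{\ell/2}p^{(|\rho|+d(\rho))/2-1}$$
in absolute value. Merging blocks keeps the degrees even and does not increase this bound. By Möbius inversion, the sum over labellings whose partition is exactly $\rho$ obeys the same bound multiplied by $|\rho|!$, the sum of the absolute Möbius coefficients.

*Step 3: counting powers of $p$.* The cumulant involves $k=|\omega\wedge\rho|$ distinct entries of $g$. Its arguments form $d=d(\omega\vee\rho)$ groups in the sense of Lemma 1. By that lemma, its magnitude is at most $(4r)^{4r}p^{-k-d+1}$.

The partition $\omega$ arises from $\omega\wedge\rho$ by $k-|\omega|$ mergers. The same mergers turn $\rho$ into $\omega\vee\rho$, so $d(\rho)\le d+k-|\omega|$. Also $|\rho|\le k$. The total exponent of $p$ is thus
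$$\frac{|\rho|+d(\rho)}2-k-d+1\le1-\frac{d+|\omega|}2\le\frac{1-|\omega|}2.$$

Both $|\rho|!$ and the number of partitions are at most $(2r)^{2r}$. Hence
$$|K_\ell(u)|\le(4r)^{8r}\Phi^{\ell/2}p^{(1-|\omega|)/2}.$$
At most $p^{|\omega|-1}$ tuples $u$ have partition $\omega$. It follows that
$$\|K_\ell\|_F^2\le(4r)^{18r}\Phi^\ell\le(C\ell^{18}\Phi)^\ell.$$
Substituting in (S1.2) and summing a geometric series completes the proof. ∎

**Proof of Theorem 3.** We use the theorem of Nash-Williams (1961) and Tutte (1961). A multigraph has two edge-disjoint spanning trees if every partition of its vertices into $m$ parts has at least $2(m-1)$ edges between different parts.

Suppose the graph induced on $S\subseteq V$ has two such trees, and let $u,v\in S$. Let $Q_{ab}$ be its graph sum over the labellings with $\varphi(u)=a$ and $\varphi(v)=b$. We claim that

$$\|Q\|\le p^{(|S|-1)/2}.\tag{S1.3}$$

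To bound $y^TQz$, take absolute values and bound the entries on non-tree edges by 1. Apply Cauchy–Schwarz, grouping $y_{\varphi(u)}$ with the first tree and $z_{\varphi(v)}$ with the second. In the first sum of squares, sum out the vertices from the leaves toward $u$. Each costs at most $\sqrt p$, so this sum is at most $|y|^2p^{(|S|-1)/2}$. The second sum is treated in the same way, which proves (S1.3).

We now induct on $|V|$. Every cut has positive even size. If no cut has size two, a partition into $m\ge2$ parts has at least $2m$ crossing edges. Then (S1.3) with $S=V$ and $u=v=o$ proves the theorem. This case includes $|V|=1$.

Otherwise, choose an inclusion-minimal nonempty set $S$ that avoids $o$ and has exactly two edges leaving it. Each nonempty proper subset of $S$ has at least four edges leaving it. A partition of $S$ into $m\ge2$ parts therefore has at least $(4m-2)/2$ crossing edges inside $S$. So (S1.3) applies, with $u,v$ the endpoints in $S$ of the two cut edges.

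Summing over the labels in $S$ replaces $S$ and the cut edges by one edge, possibly a loop, carrying a matrix $AQA'$ with $A,A'\in\mathcal A$. Its entries are at most $p^{1/2}\|Q\|$, its rows and columns have length at most $p^{3/4}\|Q\|$, and its spectral norm is at most $p\|Q\|$. Thus $p^{-|S|/2}AQA'\in\mathcal A$.

An Euler tour of the original graph enters $S$ exactly once. The new graph therefore also has an Euler tour through all its vertices. By induction, the sum is at most $p^{|S|/2}p^{(|V|-|S|-1)/2}$. ∎

## S2. Proofs without computational constraints

**Proof of Theorem 4(i).** Let $A$ attain (2.2), and put $a=|A|$. We construct from $\hat\Delta_1$ a family $\mathcal M$ of at most $(2p)^a$ matrices. Each has at most $a$ nonzero rows and satisfies

$$\|M\|_F\le\sqrt a,\qquad\|M\|\le2/\sqrt\Psi.\tag{S2.1}$$

With probability at least $1-\varepsilon/4$, some member will have $\langle M,\Delta\rangle\ge ca\sqrt\Psi$.

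If the first term attains (2.2), take all signed relabellings of $D_{AA}/\sqrt\Psi$. The correctly placed one has $\langle M,\Delta\rangle=a\sqrt\Psi$.

Otherwise, let $G$ range over the signed relabellings of $(D^2)_{AA}$. Then $\|G\|_F=\Psi\sqrt{pa}$ and $\|G\|\le\|D\|^2\le\min\{4,p\Psi\}$. For the correctly placed $G$ we have $G\Delta^2G=G^3$, so
$$\|G\Delta\|_{S_1}=\operatorname{tr}G^{3/2}\le a^{1/4}\|G\|_F^{3/2}\le\|G\|_F^2/\sqrt\Psi.$$
Since $n\Psi$ is large, (S1.1) shows that with probability at least $1-\varepsilon/4$ this $G$ satisfies
$$\langle G\hat\Delta_1,\Delta\rangle\ge\tfrac12\|G\|_F^2,\qquad\|G\hat\Delta_1\|_F\le C_1\|G\|_F\sqrt{p\Psi},\qquad\|G\hat\Delta_1\|\le C\|G\|(1+p\Psi)\le C_1p\Psi.$$
Let $\mathcal M$ consist of those matrices $G\hat\Delta_1/(C_1p\Psi^{3/2})$ that satisfy (S2.1). It has the required properties.

In either case, let $\hat M$ maximize $\langle M,\hat\Delta_2\rangle$ over $\mathcal M$, and propose its normalized nonzero rows. If $\mathcal M$ is empty, propose nothing.

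Condition on $\hat\Delta_1$ and apply Theorem 5 to each population, with $\mathcal N(B)=\max_{M\in\mathcal M}|\langle M,B\rangle|$. Every member has $\|M\|_{S_1}\le a$. The Gaussian Hanson–Wright inequality and a union bound control the term involving $\hat\Gamma$. This gives
$$\mathbb E[\mathcal N(E_2)\mid\hat\Delta_1]\le Ca\Big(\sqrt{\frac{\log p}n}+\frac{\log p}{n\sqrt\Psi}\Big).$$
The right side is an arbitrarily small multiple of $a\sqrt\Psi$ when $n\Psi/\log p$ is large enough. Hence $\langle\hat M,\Delta\rangle\ge ca\sqrt\Psi/2$ with probability at least $1-\varepsilon/2$.

Since $\sum_j|\hat M_j|\le a$, some proposal $v=\hat M_j/|\hat M_j|$ has $(\Delta v)_j\ge c\sqrt\Psi/2>2\tau$. The first paragraph of the proof of Theorem 1 now applies. ∎

**Proof of Theorem 4(ii).** Choose disjoint sets $S,T$ of size $m=\lfloor p/8\rfloor$ uniformly at random, and put
$$B=\lambda(P_SDP_T+P_TDP_S),\qquad\lambda=\frac{p(p-1)}{2m^2}\le50.$$
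Then $\|B\|\le1/2$. Since the diagonal of $D$ vanishes, $\mathbb EB=D$.

The matrix $B^2/\lambda^2$ is block diagonal. Its blocks lie between $0$ and the corresponding blocks of $D^2$ in the semidefinite order. The Frobenius norm is monotone on positive semidefinite matrices, so $\Psi(B)\le\lambda^2\Psi(D)$.

Let $X_l\sim N(0,I)$. For each $l$, draw an independent copy $B^{(l)}$ of $B$, and then draw $Y_l\sim N(0,I+gB^{(l)}g^T)$. For fixed $g$, these populations satisfy (A1)–(A2) and have pattern $D$.

Now take $g$ uniform and condition on all the $B^{(l)}$. Relative to $N(0,I)$, the likelihood ratios of $N(0,I+U)$ and $N(0,I+U')$ have inner product $\det(I-UU')^{-1/2}$ when $\|U\|,\|U'\|<1$. The mixture likelihood ratio therefore has second moment
$$\mathbb E_g\prod_{l=1}^n\det\big(I-B^{(l)}g^TB^{(l)}g\big)^{-1/2}\le1+C\big(n\Psi(D)\log p\big)^2,$$
by Hölder's inequality and Theorem 6.

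For small $c$, the data are thus within total variation $\varepsilon$ of two standard Gaussian samples. This remains true after averaging over the $B^{(l)}$. For standard Gaussian samples, a valid rule reports a gene with probability at most $\varepsilon$. Hence it does so with probability at most $2\varepsilon$ for some $g$. ∎

**Proof of Theorem 5.** The tensorization step below is due to J. Liu, as presented by van Handel (2025). The log-concave coupling follows an idea of Hua, Song and Tudose (2026).

Conditional expectations on finite $\sigma$-fields preserve (A2) and approximate $X$ in $L^2$. We may therefore assume that $X$ takes finitely many values $x_i$, with probabilities $q_i>0$.

Talagrand's comparison theorem (Vershynin, 2018, Section 8.6) states that a vector $X$ satisfying (A2), in any dimension, obeys
$$\mathbb E\max_{v\in\mathcal T}\langle v,X\rangle\le K\,\mathbb E\max_{v\in\mathcal T}\langle v,\zeta\rangle$$
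for every finite set $\mathcal T$. Here $\zeta$ is standard Gaussian and $K$ is absolute. We replace $X$ by $X/(2K)$.

Let $a_i\in\mathbb R$ and $b_i\in\mathbb R^p$ satisfy $\sum q_ia_i=0$ and $\sum q_ib_i=0$. Put $\phi(y)=\max_i(a_i+\langle b_i,y\rangle)\ge0$. Apply the comparison to $N$ independent copies of $X$, with $\mathcal T$ the set of $(b_{i_1},\dots,b_{i_N})$ for which $\sum_la_{i_l}\ge-\delta N$. The right side is at most $N(\mathbb E\phi(\zeta)+\delta)/2$. The indices of the realized copies satisfy the constraint with probability tending to one, and all summands are bounded. Letting $N\to\infty$ and then $\delta\to0$ gives
$$\sum_iq_i\langle b_i,x_i\rangle\le\tfrac12\mathbb E\phi(\zeta).$$

On this subspace of coefficients we therefore have
$$F(a,b):=\mathbb E\log\sum_ie^{a_i+\langle b_i,\zeta\rangle}-\sum_iq_i\big(a_i+\langle b_i,x_i\rangle\big)\ge\tfrac12\mathbb E\phi(\zeta).$$
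The right side is continuous, positively homogeneous, and positive for $(a,b)\ne0$. So $F$ attains a minimum on the subspace. Since $\mathbb EX=0$, adding a common pair to all the $(a_i,b_i)$ leaves $F$ unchanged. The minimizer is thus an unconstrained critical point.

At this point, the weights $w_i(y)=e^{a_i+\langle b_i,y\rangle}/\sum_ke^{a_k+\langle b_k,y\rangle}$ satisfy $\mathbb Ew_i(\zeta)=q_i$ and $\mathbb E\zeta w_i(\zeta)=q_ix_i$. Couple $X$ and $\zeta$ by $\mathbb P(X=x_i\mid\zeta)=w_i(\zeta)$. Then $\mathbb E[\zeta\mid X]=X$.

Each $w_i$ is log-concave. By Brascamp and Lieb (1976), a standard Gaussian law reweighted by a log-concave function has covariance at most $I$. So $V(X)=\operatorname{Cov}(\zeta\mid X)$ lies between $0$ and $I$. For independent copies of the coupling,
$$\hat\Sigma-\Sigma=\mathbb E[\hat\Gamma-I\mid X_1,\dots,X_n]-\frac1n\sum_l\big(V(X_l)-\mathbb EV(X)\big).$$
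Apply Jensen's inequality to the first term. The second has expected spectral norm at most $C\sqrt{\log p/n}$, by the matrix Hoeffding inequality (Tropp, 2012). ∎

**Proof of Theorem 6.** Put $\eta=\Psi(B)$ and $q=\lfloor p/(6\log p)\rfloor$.

*Step 1: layers.* Start with $W_0=S\cup T$. Given $W_r$, let layer $r$ consist of those $i\in W_r$ with $\sum_{j\in W_r}B_{ij}^2\le2\eta$, and remove this layer to obtain $W_{r+1}$. By (2.2), each step removes at least half of $W_r$. Splitting every layer between $S$ and $T$ gives at most $3\log p$ classes.

Use the indices outside $W_0$ to enlarge the classes into cells that partition $[p]$. Each cell can be made at least twice as large as its class and of size at least $q$, because $2|W_0|+3q\log p\le p$.

The expectation in the theorem is the second moment of a mixture likelihood ratio. The mixture over all signed permutations is an average of orthogonal images of the mixture over any subgroup. By Jensen's inequality, it suffices to prove the bound when $g$ is uniform among the signed permutations that preserve every cell.

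*Step 2: a product formula.* Relabel $W_0$ as $\{1,\dots,k\}$, listing the layers in the reverse order of their removal. Let $B'=g^TBg$, and let the subscript $[i]$ denote the leading $i\times i$ block. Put
$$b_i=(B_{ij})_{j<i},\qquad b_i'=(s_jB_{\pi(i)\pi(j)})_{j<i},\qquad y_i=(I-B_{[i-1]}B'_{[i-1]})^{-1}b_i,\qquad R_i=\langle b_i',y_i\rangle.$$
Each $\pi(j)$ either lies in the class of $j$ or indexes a zero row. Hence $|b_i|^2,|b_i'|^2\le2\eta$ and $|R_i|\le3\eta$.

For the same reason, $B_{[i]}$ and $B'_{[i]}$ are bipartite with the same two sides. If their off-diagonal blocks are $U$ and $U'$, then
$$\det(I-B_{[i]}B'_{[i]})=\det(I-UU'^T)^2=\det(I-U^TU')^2.$$
Adding index $i$ changes one of the two products by the rank-one matrix $s_ib_ib_i'^T$. The matrix determinant lemma gives
$$\det(I-BB')^{-n/2}=\prod_{i=1}^k(1-s_iR_i)^{-n}.$$

*Step 3: a supermartingale.* Reveal the pairs $(\pi(i),s_i)$ in order. Let $v_i$ be the conditional mean of $R_i^2$ given the earlier pairs. Since $n|R_i|\le1/2$, the average of $(1-s_iR_i)^{-2n}$ over $s_i$ is at most
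$$\cosh(2nR_i)e^{2nR_i^2}\le1+8n^2R_i^2.$$
Thus $\prod_i(1-s_iR_i)^{-2n}e^{-8n^2v_i}$ has mean at most one. By Cauchy–Schwarz,

$$\mathbb E\det(I-BB')^{-n/2}\le\Big(\mathbb E\exp\Big(8n^2\sum_iv_i\Big)\Big)^{1/2}.\tag{S2.2}$$

Pad $b_i$ and $y_i$ with zeros. Then $R_i=(Bgy_i)_{\pi(i)}$, and $gy_i$ is determined by the earlier pairs. Given those pairs, $\pi(i)$ is uniform on at least $q/2$ indices. So $v_i\le2|Bgy_i|^2/q$.

With $P=P_{\{1,\dots,i-1\}}$ we have $Bgy_i=Bgb_i+(BgPBPg^T)Bgy_i$. Hence $|Bgy_i|\le\frac43|Bgb_i|$. Let $L$ be the strictly lower triangular part of $B$, and put $M=L^TL$ and $N=B^2$. Then

$$\frac q4\sum_iv_i\le\langle M,g^TNg\rangle=\sum_jM_{jj}N_{\pi(j)\pi(j)}+\sum_{i\ne j}s_is_jM_{ij}N_{\pi(i)\pi(j)}=:Z_0+Z.\tag{S2.3}$$

*Step 4: exponential moments.* Put $\lambda=64n^2/q$. By (S2.2), (S2.3) and Cauchy–Schwarz, it remains to bound both $\mathbb Ee^{\lambda Z_0}$ and $\mathbb Ee^{\lambda Z}$ by $1+Cx^2$.

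The diagonal entries of $M$ and $N$ lie in $[0,\eta\sqrt p]$, and their traces are at most $\eta p$. For small $x$, the weights $\lambda M_{jj}N_{ll}$ are at most one. Lemma 2(i) with $\theta=e/q$ gives $\mathbb Ee^{\lambda Z_0}\le e^{Cx^2}$.

Triangular truncation is bounded on $S_4$ by an absolute constant (Macaev's theorem; see Gohberg and Krein, 1970). So for $H\in\{L,B\}$ and every $A$,
$$\|(H^TH)_{AA}\|_F=\|HP_A\|_{S_4}^2\le C\|BP_A\|_{S_4}^2\le C\eta\sqrt{p|A|}.$$
Moreover,
$$\big\|((H^TH)^2)_{AA}\big\|_F=\|H^THP_A\|_{S_4}^2\le\|H\|^2\|HP_A\|_{S_4}^2,$$
and $\|H\|^2\le\|B\|_F^2\le\eta p$. Hence $\Psi(M),\Psi(N)\le C\eta^2p$. Lemma 3 gives $\|\lambda Z\|_{L^\ell}\le C\ell x^2$ for all integers $\ell\ge1$. Summing the exponential series completes the proof. ∎

## S3. Lemmas

The first lemma is a signed, quantitative form of a bound of Féray (2013). Even, Giraud and Verzelen (2025) use related bounds for low-degree estimation.

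**Lemma 1 (Cumulants of a signed permutation).** *Consider $r$ monomials of degree two in the entries of a uniform signed permutation matrix, involving $k$ distinct entries in all. Link two monomials if they use a common row or a common column, and suppose the links produce $d$ connected groups. Then the joint cumulant is at most $(4r)^{4r}p^{-(k+d-1)}$ in absolute value.*

*Proof.* For $J\subseteq[r]$, let $k(J)$ count the distinct entries in the monomials indexed by $J$. Let $\chi(J)=1$ if these entries lie in distinct rows and columns and each has even total power. Otherwise let $\chi(J)=0$. With $z=1/p$, the moment of the product over $J$ is
$$m(J)=\chi(J)z^{k(J)}\prod_{0\le h<k(J)}(1-hz)^{-1}.$$

The moment–cumulant formula thus expresses the cumulant as a rational function $\kappa(z)$. On the complex disc $|z|\le1/(4r)$ it is analytic, and every $|m(J)|\le1$, so $|\kappa(z)|\le r^r$. We show below that $\kappa$ vanishes to order at least $k+d-1$ at zero. For $p\ge4r$, the Schwarz lemma then bounds the cumulant by $r^r(4r/p)^{k+d-1}$. For $p<4r$ this bound is immediate, because the monomials are bounded by one. Since $k+d-1\le3r$, the lemma follows.

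Introduce commuting variables $y_1,\dots,y_r$ with $y_j^2=0$. Then $\kappa(z)$ is the coefficient of $y_1\cdots y_r$ in $\log\sum_Jm(J)y^J$. Because $k(\cdot)$ is subadditive, the elements $z^my^J$ with $m\ge k(J)$ span an algebra $\mathcal R$. Subadditivity also proves the claim when $d=1$, so assume $d\ge2$.

Across groups, $\chi$ is multiplicative and $k(J)=k_1(J)+\dots+k_d(J)$ is additive. Let $Q_a=\sum\chi(J)z^{k(J)}y^J$, summed over the subsets $J$ of group $a$. It is one plus a nilpotent element, and so is invertible in $\mathcal R$. For a real polynomial $F$ in $d$ variables, define
$$\langle F\rangle=\Big(\prod_aQ_a\Big)^{-1}\sum_J\chi(J)z^{k(J)}y^JF\big(k_1(J),\dots,k_d(J)\big)\in\mathcal R.$$
This functional has $\langle1\rangle=1$ and factorizes over polynomials in disjoint sets of variables. As formal power series in $z$,
$$\log\sum_Jm(J)y^J=\sum_a\log Q_a+\log\langle e^U\rangle,\qquad U=\sum_{m\ge1}\frac{z^m}m\sum_{0\le h<k_1+\dots+k_d}h^m.$$

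The terms $\log Q_a$ do not contribute to the coefficient of $y_1\cdots y_r$. The coefficient of $z^m$ in $U$ is a polynomial of degree $m+1$ in $k_1,\dots,k_d$, so each of its monomials involves at most $m+1$ groups.

Expand $\log\langle e^U\rangle$ in formal cumulants of these monomials. By factorization, such a cumulant vanishes unless the sets of groups in its arguments form a connected hypergraph. It can contain $y_1\cdots y_r$ only if this hypergraph covers all $d$ groups. The accompanying powers $z^m$ therefore have total degree at least $d-1$. The cumulant itself lies in $\mathcal R$, so its coefficient of $y_1\cdots y_r$ supplies a further factor $z^k$. ∎

Call a random injection $\pi$ *$\theta$-spread* if, for every $r$, prescribing its values at $r$ distinct indices gives an event of probability at most $\theta^r$. A uniform injection into $m$ points is $(e/m)$-spread, because $m!/(m-r)!\ge(m/e)^r$. The same holds for independent uniform injections into disjoint sets of size at least $m$.

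**Lemma 2 (Sums along a spread injection).** *Let $\pi$ be $\theta$-spread, and let the $s_j$ be i.i.d. uniform signs independent of $\pi$.*

*(i) For weights $w(j,l)\in[0,1]$, we have $\mathbb E\exp\sum_jw(j,\pi(j))\le\exp\big(2\theta\sum_{j,l}w(j,l)\big)$.*

*(ii) Let the $f(j,l)$ be Euclidean vectors, and put $\sigma^2=\theta\sum_{j,l}|f(j,l)|^2$. Let $m_\ell(f)$ be the maximum of $|\sum_{j\in A}\pm f(j,\varphi(j))|$ over sets with $|A|\le\ell$, injections $\varphi$ and signs. For integers $\ell\ge2$,*
$$\Big\|\sum_js_jf(j,\pi(j))\Big\|_{L^\ell}\le C\big(m_\ell(f)+\sigma\sqrt\ell\big).$$

*Proof.* For (i), use $e^w\le1+2w$, expand the product, and apply the spread property to each term.

For (ii), assume $\sigma>0$. Put $w=\min\{1,\ell|f|^2/\sigma^2\}$ and $W=\sum_jw(j,\pi(j))$. By (i), $\mathbb Ee^W\le e^{2\ell}$, and hence $\|W\|_{L^\ell}\le e^2\ell$. At most $W$ summands have $w=1$, so their sum has length at most $(1+W/\ell)m_\ell(f)$. The squared lengths of the other summands total at most $\sigma^2W/\ell$. Given $\pi$, the Khintchine–Kahane inequality bounds the $L^\ell$ norm of their sum by $C\sigma\sqrt W$. Integrating over $\pi$ proves the claim. ∎

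The last proof uses iterated conditioning, as in Giné, Latała and Zinn (2000). See Zou et al. (2026) for other inequalities for doubly indexed permutation statistics.

**Lemma 3 (Overlap of two patterns).** *Partition $[p]$ into cells of size at least $q=\lfloor p/(6\log p)\rfloor\ge2$. Let $g$ be uniform among the signed permutations that preserve every cell. If $M,N$ are symmetric with $\Psi(M),\Psi(N)\le\psi$, then for every integer $\ell\ge1$,*
$$\Big\|\sum_{i\ne j}s_is_jM_{ij}N_{\pi(i)\pi(j)}\Big\|_{L^\ell}\le C\ell\psi\log p.$$

*Proof.* We may assume $\ell\ge2$. For $|A|\le\ell$ and an injection $\varphi$, Cauchy–Schwarz gives

$$\Big\|\sum_{i\in A}\pm M_iN_{\varphi(i)}^T\Big\|_F^2\le\|(M^2)_{AA}\|_F\,\|(N^2)_{\varphi(A)\varphi(A)}\|_F\le\psi^2p\ell.\tag{S3.1}$$

The sum in the lemma is four times the average, over all $S\subseteq[p]$, of its restriction to $S\times S^c$. Split $S$ into two sets, each containing at most half of every cell, rounded up. It suffices to bound the sum $Z'$ over $\mathcal I\times\mathcal J$, where $\mathcal I$ is one of these sets and $\mathcal J=S^c$.

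Put $\theta=3e/q\le C\log p/p$. The restriction of $\pi$ to $\mathcal I$ is $\theta$-spread. Given $(\pi,s)$ on $\mathcal I$, so is its restriction to $\mathcal J$. Let $K=\sum_{i\in\mathcal I}s_iM_iN_{\pi(i)}^T$, so that $Z'=\sum_{j\in\mathcal J}s_jK_{j\pi(j)}$. Applying Lemma 2(ii) conditionally gives

$$\|Z'\|_{L^\ell}\le C\|m_\ell(K)\|_{L^\ell}+C\sqrt{\ell\theta}\,\big\|\|K\|_F\big\|_{L^\ell}.\tag{S3.2}$$

Apply Lemma 2(ii) to the matrix-valued sum $K$, using (S3.1) and $\|M\|_F^2,\|N\|_F^2\le p\psi$. This yields
$$\big\|\|K\|_F\big\|_{L^\ell}\le C\psi\big(\sqrt{p\ell}+p\sqrt{\ell\theta}\big).$$
The second term of (S3.2) is therefore at most $C\ell\psi\log p$.

The variable $m_\ell(K)$ is the largest absolute value of at most $(2p^2+1)^\ell\le p^{4\ell}$ sums of the form
$$\sum_{i\in\mathcal I}s_if(i,\pi(i)),\qquad f(i,l)=\sum_{j\in A}\pm M_{ij}N_{l\varphi(j)},\quad|A|\le\ell.$$
Put $\ell'=\ell\lceil\log p\rceil$. For each such sum, (S3.1) gives $\sigma^2\le\theta\psi^2p\ell$. Any submatrix of $M$ or $N$ with at most $\ell'$ rows and $\ell$ columns has squared Frobenius norm at most $\psi(\ell+\ell')$. By Cauchy–Schwarz, $m_{\ell'}(f)\le\psi(\ell+\ell')$.

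Lemma 2(ii) now bounds the $L^{\ell'}$ norm of each sum by $C\ell\psi\log p$. Taking the maximum costs a factor of at most $p^{4\ell/\ell'}\le e^4$. This bounds the first term of (S3.2). ∎
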